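# A SHORT PROOF OF CONVERGENCE UNDER RARE REVISION IN MEAN FIELD GAMES WITH CONGESTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a recent convergence theorem for best-response learning in continuous-time mean field games with a convex congestion potential. The theorem says that, under exogenous or event-driven revision, policy marginals converge to the policy-equilibrium set, and that omega-limit populations approach stationary equilibria as revisions become rare. The original proof extracts limiting trajectories of a frozen system and shows that they are stationary. We estimate one entropy function along the learning trajectory itself. Its reference measure is a discounted occupation measure, so transient states need no separate treatment. The same estimate covers both revision mechanisms under the original assumptions. It also gives the rate $O(p^{1/4}\log^{3/4}(1/p))$ in the revision parameter $p$.

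## 1 INTRODUCTION

In a congested system, the time needed to finish a task depends on what everyone else is doing. Anonymous (2027), cited below as [LD], models this by a finite-state mean field game (MFG) whose sojourn times are the gradient of a convex potential. The model builds on the Eisenberg–Gale approach of Courcoubetis & Dimakis (2025) and shares its state–policy description with Pedroso et al. (2025). Convergence of learning in such games is delicate: myopic best responses can cycle in a related ride-hailing game (Li et al., 2026), and [LD, Remark 37] has a periodic orbit at every positive revision probability. The main result of [LD], stated there as Theorems 11 and 13, is that the population nevertheless approaches equilibrium as revisions become rare.

The difficulty is to show that the population stays near the stationary population of its current policy distribution. Entropy is the natural tool, as in queueing networks (Bramson, 1996; Massoulié, 2007; Anselmi et al., 2013). But the invariant distribution of a policy vanishes on its transient states, and revision keeps placing agents there, which makes the entropy infinite. The proof in [LD], the only one we know, therefore passes by Arzelà–Ascoli to complete trajectories of the dynamics without revision. It then proves decay of transient mass, uniform positivity of recurrent mass, the equality case of entropy dissipation, and an invariance principle.

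We remove these five steps by changing the reference measure. Discounting at a rate comparable to the revision rate gives a measure that is positive everywhere and nearly invariant. The resulting error is no larger than the one revision already causes. Discounted approximation is a classical device (Blackwell, 1962); our contribution is to use it inside the entropy function of [LD, (59)]. We keep the policy potential of [LD] and its derivative computation, and the gap argument of Hofbauer & Sandholm (2009).

**Contributions.** (i) We prove one tracking estimate that covers both revision mechanisms and gives an explicit rate. (ii) We derive regularity of the rates, concavity of the potential, and uniqueness of the equilibrium sojourn times from one two-point inequality, without the inverse function theorem. (iii) We identify the limits as MFG equilibria by flow decomposition, without linear-programming duality or KKT multipliers. Together these prove Theorems 11 and 13 of [LD] in full. No result of [LD] is assumed.

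## 2 THE CONGESTION MODEL AND ITS COMPLETION RATES

Let $\mathcal S$ and $\mathcal A$ be finite nonempty sets of states and actions, and let $\mathcal I=\mathcal S\times\mathcal A$. Completing action $a$ in state $s$ pays $r_{sa}>0$ and leads to $s'$ with probability $P^a_{ss'}$. Fix $m>0$, and let $\mathcal M_m(E)$ be the set of nonnegative vectors of mass $m$ on a finite set $E$.

We use the $\ell^1$ norm. Logarithms, quotients, inequalities and the product $\odot$ act componentwise, and a logarithm with coefficient zero contributes zero. The constants $c,C>0$ depend only on the model and may change from line to line.

**Assumption 1** (Potential congestion)**.** *The function $G$ is convex and $C^2$ on an open convex neighborhood of $\mathbb R_+^{\mathcal I}$, and $\nabla G>0$ on $\mathbb R_+^{\mathcal I}$.*

We need completion rates both for state–action pairs and for policies. To treat them together, fix a nonnegative $\mathcal I\times E$ matrix $\mathbf A$ whose columns sum to one, and put $G_{\mathbf A}(z)=G(\mathbf Az)$.

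**Proposition 2.** *Under Assumption 1, for each $w\in\mathcal M_m(E)$ the equation*
$$w=z\odot\nabla G_{\mathbf A}(z)\tag{1}$$
*has exactly one solution $z\ge0$, and this solution maximizes $w\cdot\log z-G_{\mathbf A}(z)$. Both $z$ and $T:=\nabla G_{\mathbf A}(z)$ are Lipschitz in $w$, and $c\le T\le C$. Define $\psi_{\mathbf A}(w):=-w\cdot\log T-G_{\mathbf A}(z)$. If $z',T'$ correspond to $w'$, then*
$$0\le\psi_{\mathbf A}(w)-\psi_{\mathbf A}(w')-(w'-w)\cdot\log T\le C\|w'-w\|^2,\tag{2}$$
$$(w'-w)\cdot\log(T'/T)\ge c\,\|\nabla G(\mathbf Az')-\nabla G(\mathbf Az)\|^2.\tag{3}$$

By (2), $\psi_{\mathbf A}$ is concave and Lipschitz, and its derivative along a path is $-\dot w\cdot\log T$, including on the boundary of the simplex.

Take $\mathbf A$ to be the identity $\mathbf I$. For a population $\mu\in\mathcal M_m(\mathcal I)$, write $x(\mu)$ for the solution of (1). An agent holding pair $i$ completes it at rate $\lambda_i(\mu)=1/\partial_iG(x(\mu))$. Fix uniform bounds $0<\underline\lambda\le\lambda_i(\mu)\le\overline\lambda$ with $\overline\lambda\ge1$.

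An admissible policy may randomize and depend on time and history, and it holds each action until completion. With the rates fixed at $\lambda(\mu)$, let $N_i(t)$ count the completions of pair $i$ up to time $t$. The reward rate from state $s$ is $J^{\pi}(s;\mu)=\liminf_{t\to\infty}r\cdot\mathbb E_s^\pi N(t)/t$.

**Definition 3** (Stationary MFG equilibrium)**.** A population $\mu$ and a stationary mixed policy $\pi$ form a *stationary MFG equilibrium* if (i) $\pi$ maximizes $J^{\pi}(s;\mu)$ over admissible policies for every $s$, and (ii) $\mu$ is invariant under $\pi$, that is, $x_{s'a'}(\mu)=\pi(s',a')\sum_{s,a}x_{sa}(\mu)P^a_{ss'}$ for all $(s',a')$.

**Assumption 4** (Weak communication)**.** *There is a set $\mathcal S_1\subseteq\mathcal S$ that contains the recurrent states of every stationary policy, and each state of $\mathcal S_1$ is accessible from each other one under some deterministic stationary policy.*

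## 3 POLICY EQUILIBRIA AND STATIONARY MFG EQUILIBRIA

Let $\Pi$ be the set of deterministic policies $\pi$ whose matrix $P^\pi=(P^{\pi(s)}_{ss'})$ has a single recurrent class. Let $q^\pi$ be the invariant distribution of $P^\pi$, and put $\rho^\pi_{sa}=q^\pi_s\mathbf 1_{\{a=\pi(s)\}}$ and $r^\pi=r\cdot\rho^\pi$. Let $\mathbf R$ be the matrix with columns $\rho^\pi$.

For $\nu\in\mathcal M_m(\Pi)$, let $\bar\chi^\nu$ and $T^\nu$ be the vectors $z$ and $T$ of Proposition 2 with $\mathbf A=\mathbf R$. Define
$$\bar x^\nu=\mathbf R\bar\chi^\nu,\qquad \bar\mu^\nu=\bar x^\nu\odot\nabla G(\bar x^\nu),\qquad H_\pi(\nu)=\frac{r^\pi}{T^\nu_\pi}=\frac{r\cdot\rho^\pi}{\nabla G(\bar x^\nu)\cdot\rho^\pi}.$$
By (1), $\bar\mu^\nu$ has mass $m$, $x(\bar\mu^\nu)=\bar x^\nu$, and $r\cdot\bar x^\nu=\nu\cdot H(\nu)$. The mixed policy $\bar\pi^\nu$ chooses $a$ in state $s$ with probability proportional to $\bar x^\nu_{sa}$. It chooses uniformly if these numbers are all zero.

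The best responses and the policy equilibria are
$$\Gamma(\nu)=\{\gamma\in\mathcal M_m(\Pi):\gamma\cdot H(\nu)=m\max_\pi H_\pi(\nu)\},\qquad \mathcal E^*_\Pi=\{\nu:\nu\in\Gamma(\nu)\}.$$
The potential of [LD] is
$$\Phi(\nu):=\max_{\chi\ge0}\Big\{\sum_\pi\nu_\pi\log\frac{r^\pi\chi_\pi}{\nu_\pi}-G(\mathbf R\chi)\Big\}=\sum_\pi\nu_\pi\log r^\pi+\psi_{\mathbf R}(\nu).\tag{4}$$
Write $h=\log H$, $\Delta=\max\Phi-\Phi$, and $M_{\rm BR}(\nu)=m\max_\pi h_\pi(\nu)-\nu\cdot h(\nu)$. By (2), $\Phi$ is concave and its derivative along a path is $\dot\nu\cdot h(\nu)$.

**Proposition 5.** *Under Assumptions 1 and 4:*

*(i) $\Delta\le M_{\rm BR}$, and $\mathcal E^*_\Pi=\arg\max\Phi$ is nonempty, compact and convex.*

*(ii) There are $\tau^*>0$ and $g^*>0$ such that $\nabla G(\bar x^\nu)=\tau^*$ and $\max_\pi H_\pi(\nu)=r\cdot\bar x^\nu/m=g^*$ for all $\nu\in\mathcal E^*_\Pi$.*

*(iii) For $\nu\in\mathcal E^*_\Pi$, the pair $(\bar\mu^\nu,\bar\pi^\nu)$ is a stationary MFG equilibrium with reward rate $g^*$ from every state.*

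Call $x\in\mathbb R_+^{\mathcal I}$ *balanced* if $\sum_{a}x_{s'a}=\sum_{s,a}x_{sa}P^a_{ss'}$ for all $s'$. In [LD], the constants $\tau^*$ and $g^*$ are introduced through the Eisenberg–Gale program
$$\max\{\,m\log(r\cdot x)-G(x):x\ne0\text{ balanced}\,\}.\tag{5}$$
The next statement shows that our constants are the same, and recovers the characterization in [LD, Theorem 5]. It plays no other role in the convergence proof.

**Corollary 6.** *Under Assumptions 1 and 4, the optimizers of (5) are exactly the vectors $\bar x^\nu$ with $\nu\in\mathcal E^*_\Pi$. The stationary MFG equilibrium populations are exactly the corresponding vectors $\bar\mu^\nu=\tau^*\odot\bar x^\nu$.*

## 4 STATE–POLICY DYNAMICS UNDER SMALL PERTURBATIONS

A state–policy population $\eta\in\mathcal M_m(\mathcal S\times\Pi)$ determines
$$\nu_\pi=\sum_s\eta_{s,\pi},\qquad \mu_{sa}=\sum_{\pi:\pi(s)=a}\eta_{s,\pi},\qquad X_{s,\pi}=\eta_{s,\pi}\lambda_{s,\pi(s)}(\mu).$$
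Here $X$ lists the completion rates. The arrival rates are $(X\mathsf P)_{s',\pi}=\sum_sX_{s,\pi}P^{\pi(s)}_{ss'}$, where $\mathsf P$ is the stochastic matrix with diagonal blocks $P^\pi$. The stationary rates and population associated with $\nu$ are
$$\bar X^\nu_{s,\pi}=\bar\chi^\nu_\pi q^\pi_s,\qquad \bar\eta^\nu_{s,\pi}=\bar X^\nu_{s,\pi}\,\partial_{s,\pi(s)}G(\bar x^\nu).\tag{6}$$
The aggregation that sends $\eta$ to $\mu$ also sends $X$ to $x(\mu)$, $\bar X^\nu$ to $\bar x^\nu$, and $\bar\eta^\nu$ to $\bar\mu^\nu$.

**Proposition 7** (Tracking)**.** *Suppose Assumption 1 holds and $0<\delta\le1$. Let $\eta:[0,\infty)\to\mathcal M_m(\mathcal S\times\Pi)$ be locally absolutely continuous, and suppose that almost everywhere*
$$\dot\eta=\alpha\,(X\mathsf P-X)+v,\qquad \tfrac12\le\alpha\le1,\qquad v\ge-\delta\eta,\tag{7}$$
*where $\alpha$ and $v$ may depend on time. Then*
$$\limsup_{t\to\infty}\|\eta(t)-\bar\eta^{\nu(t)}\|\le C\varphi(\delta),\qquad \varphi(\delta):=\delta^{1/4}\log^{3/4}(e/\delta).\tag{8}$$

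Condition (7) allows agents to be removed at rate at most $\delta$ and put back anywhere. The proof replaces $q^\pi$ by a discounted occupation measure $y^\pi$, a probability vector with
$$y^\pi\ge c\delta,\qquad y^\pi P^\pi\le(1+\delta)y^\pi,\qquad\|y^\pi-q^\pi\|\le C\delta.\tag{9}$$
Put $Y_{s,\pi}=\bar\chi^\nu_\pi y^\pi_s$ and
$$L(\eta):=\eta\cdot\log(X/Y)+G(\bar x^\nu)-G(x(\mu)).\tag{10}$$
This function is finite on the whole simplex. With $\sigma=\|X\mathsf P-X\|$ and $\ell=\log(e/\delta)$, Appendix C shows that after a finite time
$$\dot L\le-c\sigma^2+C\delta\ell,\tag{11}$$
$$c\|X-Y\|^2-C\delta\le L\le C\ell(\sigma+\delta).\tag{12}$$
So $L$ decreases until it is small, and then $X$ is close to $\bar X^\nu$.

## 5 STATE–POLICY DYNAMICS WITH EXOGENOUS OR EVENT-DRIVEN REVISION

Under exogenous revision, agents switch to a best response at rate $\kappa>0$:
$$\dot\eta_{s,\pi}=(X\mathsf P-X)_{s,\pi}+\kappa\Big(\frac{\gamma_\pi}{m}\sum_{\pi'}\eta_{s,\pi'}-\eta_{s,\pi}\Big).\tag{13}$$
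Under event-driven revision, they switch with probability $\varepsilon\in(0,1]$ after each completion:
$$\dot\eta_{s,\pi}=(1-\varepsilon)(X\mathsf P)_{s,\pi}-X_{s,\pi}+\varepsilon\frac{\gamma_\pi}{m}\sum_{\pi'}(X\mathsf P)_{s,\pi'}.\tag{14}$$
A solution is a locally absolutely continuous path in the simplex that satisfies the equation almost everywhere, for some measurable $\gamma(t)\in\Gamma(\nu(t))$. The target is the compact set $\mathcal E^*_{\mathcal S\times\Pi}=\{\bar\eta^\nu:\nu\in\mathcal E^*_\Pi\}$. The following theorem contains Theorems 11 and 13 of [LD] and adds the rate (15).

**Theorem 8** (Convergence under rare revision)**.** *Suppose Assumptions 1 and 4 hold. Consider (13) with $p=\kappa>0$, or (14) with $p=\varepsilon\in(0,1]$.*

*(i) Every initial population admits a global solution.*

*(ii) Every solution has $\operatorname{dist}(\nu(t),\mathcal E^*_\Pi)\to0$. For (13),*
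$$\Delta(\nu(t))\le e^{-\kappa t}\Delta(\nu(0)),\qquad M_{\rm BR}(\nu(t))\le e^{-\kappa t}M_{\rm BR}(\nu(0)).$$
*For (14), $\Delta(\nu(t))\le e^{-\varepsilon\underline\lambda t}\Delta(\nu(0))$.*

*(iii) If $p\le1/(2\overline\lambda)$, every omega-limit point $\eta^\infty$ of every solution satisfies*
$$\operatorname{dist}(\eta^\infty,\mathcal E^*_{\mathcal S\times\Pi})\le C\varphi(p).\tag{15}$$
*In particular, this distance tends to zero uniformly as $p\downarrow0$. The omega-limit points are the same in physical time and in event time $\theta(t)=\int_0^t\|X(t')\|\,dt'$.*

*(iv) Let $p_n\downarrow0$, and let $\eta_n^\infty$ be an omega-limit point of a solution with parameter $p_n$. Every cluster point of $(\eta^\infty_n)$ equals $\bar\eta^{\nu^*}$ for some $\nu^*\in\mathcal E^*_\Pi$, and its aggregate $\bar\mu^{\nu^*}$ forms a stationary MFG equilibrium with $\bar\pi^{\nu^*}$. Moreover,*
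$$\lambda(\mu(\eta^\infty_n))\to1/\tau^*,\qquad r\cdot x(\mu(\eta^\infty_n))/m\to g^*.$$

**Concluding Remarks.** Proposition 7 does not depend on how revising agents choose their new policies. Without revision it applies for every $\delta$, which gives the convergence of the frozen dynamics in [LD, Proposition 10]. If the revision parameter tends to zero over time, it applies for every $\delta$ after a finite time, which gives the limit $\|\eta(t)-\bar\eta^{\nu(t)}\|\to0$ in [LD, Theorem 40]. We do not claim that the exponent $1/4$ is optimal. The example in [LD, Remark 37] shows that the distance in (15) can be at least of order $\varepsilon$.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the complete proofs. Besides elementary facts about convex functions and finite Markov chains, they use the log-sum inequality and the classical existence theorem for differential inclusions. Both are stated where they are used. The latter serves only for Theorem 8(i), for which [LD] also cites a viability theorem.

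## A PROOFS FOR SECTION 2

*Proof of Proposition 2.* The function $G_{\mathbf A}$ is convex with positive gradient on the orthant, so $G_{\mathbf A}(z)\ge G_{\mathbf A}(0)+c\|z\|$. Hence $w\cdot\log z-G_{\mathbf A}(z)$ attains its maximum. At a maximizer, $z_j=0$ if $w_j=0$, and $w_j/z_j=\partial_jG_{\mathbf A}(z)$ otherwise. So (1) has a solution.

Every solution satisfies $m=z\cdot\nabla G_{\mathbf A}(z)\ge z\cdot\nabla G_{\mathbf A}(0)\ge c\|z\|$. All solutions therefore lie in one compact set, and $c\le T\le C$.

Let $z,z'$ be any solutions for $w,w'$. Using $\log u\ge1-1/u$, then $z'\cdot T'=m=z\cdot T$, and then convexity, we get
$$w'\cdot\log(T'/T)\ \ge\ z'\cdot(T'-T)\ =\ T\cdot(z-z')\ \ge\ G_{\mathbf A}(z)-G_{\mathbf A}(z').\tag{16}$$
Put $d=\mathbf A(z'-z)$, and let $Q$ be the average of $\nabla^2G$ on the segment from $\mathbf Az$ to $\mathbf Az'$. Then $Q$ is positive semidefinite and bounded, and $Qd=\nabla G(\mathbf Az')-\nabla G(\mathbf Az)$. Add $w'\cdot\log(T'/T)\ge T\cdot(z-z')$ to the same inequality with the two points exchanged:
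$$(w'-w)\cdot\log(T'/T)\ge(T'-T)\cdot(z'-z)=d\cdot Qd\ge c\|Qd\|^2.$$
This is (3). Its left side is at most $C\|w'-w\|\,\|T'-T\|$, and $T'-T=\mathbf A^{\top}Qd$. Hence $\|T'-T\|\le C\|w'-w\|$. Thus $T$ and $z=w/T$ are unique and Lipschitz.

The outer inequality in (16) is the lower bound in (2). The middle expression in (2) and its counterpart with $w,w'$ exchanged are both nonnegative. Their sum is $(w'-w)\cdot\log(T'/T)\le C\|w'-w\|^2$, which gives the upper bound. □

## B PROOFS FOR SECTION 3

### B.1 Balanced flows

We use the classical method of state–action frequencies (Derman, 1970). Part (ii) of the next lemma corresponds to [LD, Lemma 27]; we prove it in the way one decomposes a circulation into cycles. A *path* is a sequence of transitions, each of positive probability under some action.

**Lemma 9.** *Under Assumption 4: (i) if a nonempty set of states is closed under some stationary policy, every state has a path to it; (ii) the balanced vectors are exactly the vectors $\mathbf R\chi$ with $\chi\ge0$. In particular, $\Pi\ne\varnothing$.*

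*Proof.* (i) Under that policy, every state leads to a recurrent state, and the closed set contains a recurrent state. Both recurrent states lie in $\mathcal S_1$, so a path joins the first to the second.

(ii) Each $\rho^\pi$ is balanced. Conversely, let $z\ne0$ be balanced, and put $\mathcal S(z)=\{s:\sum_az_{sa}>0\}$. By balance, a pair in the support of $z$ can lead only to states in $\mathcal S(z)$. At each $s\in\mathcal S(z)$, choose an action with $z_{sa}>0$. The resulting chain on $\mathcal S(z)$ has a recurrent class $\mathcal C$.

Keep these actions on $\mathcal C$, and at every other state use the first action of a shortest path to $\mathcal C$. This defines $\pi\in\Pi$ with $\operatorname{supp}\rho^\pi\subseteq\operatorname{supp}z$. Subtract from $z$ the largest multiple of $\rho^\pi$ that leaves it nonnegative. The remainder is balanced and has smaller support, so induction applies. Finally, an invariant distribution of any stationary policy gives a nonzero balanced vector, so $\Pi\neq\varnothing$. □

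Fix $\mu$, an initial state and an admissible policy, and put $\tau=\nabla G(x(\mu))$. A *frequency vector* is a limit point of $\mathbb EN(t)/t$ as $t\to\infty$. The expected time spent holding pair $i$ is $\tau_i\mathbb EN_i(t)$, so $\tau\cdot\mathbb EN(t)=t$. The expected number of arrivals at $s'$ is $\sum_{s,a}\mathbb EN_{sa}(t)P^a_{ss'}$, and arrivals and completions at $s'$ differ by at most one. Therefore
$$\text{every frequency vector }z\text{ is balanced and has }\tau\cdot z=1.\tag{17}$$
Along a subsequence that realizes the lower limit defining $J$, we obtain $J=r\cdot z$ for some frequency vector $z$.

### B.2 Proof of Proposition 5: policy equilibria

(i) By (2) and (4), $\Phi(\nu')-\Phi(\nu)\le(\nu'-\nu)\cdot h(\nu)\le M_{\rm BR}(\nu)$. So $\Delta\le M_{\rm BR}$. Also, $M_{\rm BR}(\nu)$ is the derivative of $\Phi$ at $\nu$ in the direction $\gamma-\nu$, for any $\gamma\in\Gamma(\nu)$. Hence $\nu$ maximizes $\Phi$ exactly when $M_{\rm BR}(\nu)=0$, that is, when $\nu\in\mathcal E^*_\Pi$. The rest follows from continuity and concavity of $\Phi$.

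(ii) For $\nu,\nu'\in\mathcal E^*_\Pi$ we have $(\nu'-\nu)\cdot h(\nu)\le0\le(\nu'-\nu)\cdot h(\nu')$. The left side of (3) equals $(\nu'-\nu)\cdot(h(\nu)-h(\nu'))$ and is thus nonpositive. So $\nabla G(\bar x^\nu)$, and with it $H(\nu)$, is constant on $\mathcal E^*_\Pi$. On this set, $r\cdot\bar x^\nu=\nu\cdot H=m\max_\pi H_\pi$.

(iii) Write $\bar x=\bar x^\nu$. Definition 3(ii) holds because $\bar x$ is balanced. Put $\xi=g^*\tau^*-r$. By (ii), $\xi\cdot\bar x=0$ and $\xi\cdot\rho^\pi\ge0$ for all $\pi\in\Pi$. Lemma 9(ii) then gives $\xi\cdot z\ge0$ for every balanced $z$. By (17), every admissible policy has
$$J=r\cdot z=g^*-\xi\cdot z\le g^*.$$

The policy $\bar\pi^\nu$ uses every action outside the closed set $\mathcal S(\bar x)$. By Lemma 9(i), it enters this set after a number of steps with finite mean. Afterwards it uses only pairs in $\operatorname{supp}\bar x$. Each of its frequency vectors $z$ is therefore supported in $\operatorname{supp}\bar x$, so $\bar x-uz$ is balanced for small $u>0$. Then $0\le\xi\cdot(\bar x-uz)=-u\,\xi\cdot z$, and $J=g^*$. □

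### B.3 Proof of Corollary 6: the Eisenberg–Gale program

Let $\Psi$ be the objective in (5), and let $\bar x=\bar x^\nu$ with $\nu\in\mathcal E^*_\Pi$. Then $\nabla\Psi(\bar x)=-\xi/g^*$. Concavity gives $\Psi(x)\le\Psi(\bar x)-\xi\cdot x/g^*\le\Psi(\bar x)$ for every feasible $x$. Together with Proposition 5(iii), this proves one inclusion in each claim.

For the converses, let $x$ be balanced with $x\cdot\nabla G(x)=m$. Write $x=\mathbf R\chi$ and put $\nu=\chi\odot\nabla G_{\mathbf R}(\chi)$. Then $x=\bar x^\nu$ by Proposition 2. Since $r\cdot x=\nu\cdot H(\nu)$, we have $\nu\in\mathcal E^*_\Pi$ as soon as $r\cdot x\ge mH_\pi(\nu)$ for all $\pi\in\Pi$.

If $x$ solves (5), the derivative of $\Psi$ in the direction $x$ is zero, so $x\cdot\nabla G(x)=m$. Its derivative in the direction $\rho^\pi$ is nonpositive, which is the required inequality.

If $(\mu,\pi^*)$ is a stationary MFG equilibrium, then $x=x(\mu)$ is balanced and $x\cdot\nabla G(x)=m$. By (17), the only frequency vector of $\pi\in\Pi$ is $\rho^\pi/T^\nu_\pi$, so $J^\pi(s;\mu)=H_\pi(\nu)$. An agent that starts with law $\mu/m$ and follows $\pi^*$ earns at the constant expected rate $r\cdot x/m$. Conditioning on its first completion and applying Fatou's lemma gives $r\cdot x/m\ge\min_sJ^{\pi^*}(s;\mu)\ge H_\pi(\nu)$. □

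## C PROOFS FOR SECTION 4

### C.1 The discounted reference and two entropy inequalities

For $\pi\in\Pi$, the left kernel of $P^\pi-\mathbf I$ is spanned by $q^\pi$. So $z\mapsto zP^\pi-z$ is injective on vectors with sum zero, and
$$\Big\|z-\Big(\sum_sz_s\Big)q^\pi\Big\|\le C\|zP^\pi-z\|\qquad(z\in\mathbb R^{\mathcal S}).\tag{18}$$
Let $\mathbf u$ be the uniform distribution on $\mathcal S$, and define the probability vector
$$y^\pi=\delta\sum_{k\ge0}(1+\delta)^{-k-1}\,\mathbf u\,(P^\pi)^k.$$
It satisfies $(1+\delta)y^\pi=y^\pi P^\pi+\delta\mathbf u$. This gives the first two bounds in (9), and also $\|y^\pi P^\pi-y^\pi\|\le2\delta$. The third bound follows from (18).

Write $D(U\|V)=U\cdot\log(U/V)$ for nonnegative vectors with $\operatorname{supp}U\subseteq\operatorname{supp}V$. The log-sum inequality states that $D(U\|V)\ge\|U\|\log(\|U\|/\|V\|)$ (Cover & Thomas, 2006, Theorem 2.7.1). Apply it to $(U_i\mathsf P_{ij})_i$ and $(V_i\mathsf P_{ij})_i$ and sum over $j$ to get
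$$D(U\mathsf P\|V\mathsf P)\le D(U\|V).\tag{19}$$
For scalars $0\le a\le C$ and $0<b\le C$, the bound $\log u\ge1-1/u$ at $u=\sqrt{a/b}$ gives
$$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2\ge c(a-b)^2,\tag{20}$$
the case $a=0$ being immediate.

### C.2 Proof of Proposition 7: tracking

Write $v=\delta(\zeta-\eta)$. Then $\zeta\ge0$, and $\zeta$ has mass $m$ because $\dot\eta$ and $X\mathsf P-X$ both sum to zero.

Since $\dot\eta\ge-(\overline\lambda+1)\eta$, a positive coordinate stays positive. After discarding a finite time interval, we may assume that the support of $\eta(t)$ is constant. Outside it, $0=\dot\eta=\alpha X\mathsf P+\delta\zeta$, so $X\mathsf P$ and $\zeta$ vanish there for almost every $t$. All logarithmic terms below are summed over this support, on which $X,Y>0$.

Put $x=x(\mu)$ and $\tau_{s,\pi}=\partial_{s,\pi(s)}G(x)$, so that $\eta=\tau\odot X$. On the support,
$$\frac{X_{s,\pi}}{Y_{s,\pi}}=\frac{\eta_{s,\pi}}{\nu_\pi y^\pi_s}\cdot\frac{T^\nu_\pi}{\tau_{s,\pi}},\qquad\text{hence}\qquad c\,\eta\le X/Y\le C/\delta.\tag{21}$$

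**The derivative bound (11).** By (21),
$$L=\sum_{s,\pi}\eta_{s,\pi}\log\frac{\eta_{s,\pi}}{\nu_\pi y^\pi_s}+\psi_{\mathbf I}(\mu)-\psi_{\mathbf R}(\nu).$$
Thus $L$ is locally absolutely continuous along the path. By (2) and conservation of mass,
$$\dot L=\sum_{s,\pi}\dot\eta_{s,\pi}\Big(\log\frac{\eta_{s,\pi}}{\nu_\pi y^\pi_s}-\log\tau_{s,\pi}+\log T^\nu_\pi\Big)=\dot\eta\cdot\log(X/Y).$$
For the first term of (7), we have the identity
$$(X\mathsf P-X)\cdot\log(X/Y)=\big[D(X\mathsf P\|Y)-D(X\|Y)\big]-D(X\mathsf P\|X).$$
The bracket is at most $C\delta$. Indeed, $Y\mathsf P\le(1+\delta)Y$ and (19) give
$$D(X\mathsf P\|Y)\le D(X\mathsf P\|Y\mathsf P)+\|X\|\log(1+\delta)\le D(X\|Y)+C\delta.$$
Since $X\mathsf P$ and $X$ have equal mass, (20) gives $D(X\mathsf P\|X)\ge c\sigma^2$. For the second term of (7), (21) gives
$$v\cdot\log(X/Y)\le\delta\big(m\log(C/\delta)-\eta\cdot\log(c\eta)\big)\le C\delta\ell.$$
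Adding these bounds proves (11).

**The upper bound in (12).** Put $\chi_\pi=\sum_sX_{s,\pi}$ and $Z_{s,\pi}=\chi_\pi y^\pi_s$. By (18), $X$ is within $C\sigma$ of $(\chi_\pi q^\pi_s)_{s,\pi}$. Aggregating, and using (9), we get
$$\|x-\mathbf R\chi\|\le C\sigma,\qquad\|X-Z\|\le C(\sigma+\delta),\qquad X\le(C/\delta)Z.$$
By Proposition 2, $\nu\cdot\log\bar\chi^\nu-G(\bar x^\nu)\ge\nu\cdot\log\chi-G(\mathbf R\chi)$. Therefore
$$L\le\eta\cdot\log(X/Z)+G(\mathbf R\chi)-G(x)\le\sum_{j}\tau_jX_j\log(X_j/Z_j)+C\sigma,$$
where $j$ runs over state–policy pairs. Terms with $X_j\le Z_j$ are nonpositive. For the others,
$$X_j\log\frac{X_j}{Z_j}=(X_j-Z_j)\log\frac{X_j}{Z_j}+Z_j\log\frac{X_j}{Z_j}\le(X_j-Z_j)\Big(\log\frac C\delta+1\Big).$$
Hence $L\le C\ell(\sigma+\delta)$.

**The lower bound in (12).** Convexity and (9) give
$$G(\bar x^\nu)-G(x)\ge\tau\cdot(\bar X^\nu-X)\ge\tau\cdot(Y-X)-C\delta.$$
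By (20),
$$L\ge\sum_j\tau_j\Big(X_j\log\frac{X_j}{Y_j}-X_j+Y_j\Big)-C\delta\ge c\|X-Y\|^2-C\delta.$$

**Conclusion.** By (11), there is a constant $C_1$ such that $\dot L\le-\delta$ whenever $\sigma\ge C_1\sqrt{\delta\ell}$. Note that $\delta\le\sqrt{\delta\ell}$ and $\ell\sqrt{\delta\ell}=\varphi(\delta)^2$. The upper bound in (12) therefore gives a constant $C_2$ such that $\dot L\le-\delta$ whenever $L\ge C_2\varphi(\delta)^2$. So $L\le C_2\varphi(\delta)^2$ from some finite time on.

The lower bound in (12) then gives $\|X-\bar X^\nu\|\le\|X-Y\|+C\delta\le C\varphi(\delta)$. Aggregation gives the same bound for $\|x-\bar x^\nu\|$. Since $\nabla G$ is Lipschitz on bounded subsets of the orthant, comparing $\eta=\tau\odot X$ with (6) proves (8). □

## D PROOFS FOR SECTION 5

### D.1 A common form for the two mechanisms

Both (13) and (14) can be written as
$$\dot\eta_{s,\pi}=\alpha(X\mathsf P-X)_{s,\pi}+b_s\gamma_\pi/m-d_{s,\pi},\tag{22}$$
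where $b\ge0$, $\|b\|=\|d\|$, and $\beta\eta\le d\le\delta\eta$, with the following choices.

| Mechanism | $\alpha$ | $b_s$ | $d$ | $\beta$ | $\delta$ |
|---|---|---|---|---|---|
| Exogenous | $1$ | $\kappa\sum_\pi\eta_{s,\pi}$ | $\kappa\eta$ | $\kappa$ | $\kappa$ |
| Event-driven | $1-\varepsilon$ | $\varepsilon\sum_\pi(X\mathsf P)_{s,\pi}$ | $\varepsilon X$ | $\varepsilon\underline\lambda$ | $\varepsilon\overline\lambda$ |

Summing (22) over states gives
$$\dot\nu_\pi=\|d\|\gamma_\pi/m-\sum_sd_{s,\pi}.\tag{23}$$
The lower bound on $d$ will give policy convergence, and the upper bound will give tracking.

### D.2 Proof of Theorem 8: rare revision

(i) We use the following form of the viability theorem (Haddad, 1981; Aubin & Cellina, 1984, Chapter 4). Let $K\subset\mathbb R^n$ be compact and convex. Let $F$ be a bounded set-valued map on $K$ with closed graph and nonempty convex values. Suppose that for every $\eta\in K$ and $f\in F(\eta)$, we have $\eta+uf\in K$ for small $u>0$. Then from each point of $K$, the inclusion $\dot\eta\in F(\eta)$ has a solution on $[0,\infty)$ that stays in $K$.

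Let $F(\eta)$ be the set of right sides of (22) with $\gamma\in\Gamma(\nu)$. These are continuous in $(\eta,\gamma)$ and affine in $\gamma$. Since $H$ is continuous, $\Gamma$ has closed graph and nonempty compact convex values. Each $f\in F(\eta)$ sums to zero and satisfies $f\ge-(\overline\lambda+\delta)\eta$. So the theorem applies on the simplex. The selection $\gamma(t)$ is measurable because (23) determines it.

(ii) By (23), almost everywhere,
$$-\dot\Delta=\dot\nu\cdot h=\sum_{s,\pi}d_{s,\pi}\big(\max_{\pi'}h_{\pi'}-h_\pi\big)\ge\beta M_{\rm BR}\ge\beta\Delta.$$
This proves both bounds on $\Delta$. Since $\Delta$ is continuous on a compact set and vanishes exactly on $\mathcal E^*_\Pi$, it follows that $\operatorname{dist}(\nu(t),\mathcal E^*_\Pi)\to0$.

For (13), we have $\dot\nu=\kappa(\gamma-\nu)$. The functions $\nu$, $h$ and $M_{\rm BR}$ are Lipschitz in time. Fix $t>0$ at which they are differentiable and this equation holds. The function
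$$t'\mapsto M_{\rm BR}(\nu(t'))-(\gamma(t)-\nu(t'))\cdot h(\nu(t'))$$
is nonnegative and vanishes at $t$, so its derivative there is zero. By (3), $\dot\nu\cdot\dot h\le0$. Hence
$$\dot M_{\rm BR}=(\gamma-\nu)\cdot\dot h-\dot\nu\cdot h=\kappa^{-1}\dot\nu\cdot\dot h-\kappa M_{\rm BR}\le-\kappa M_{\rm BR}.$$

(iii) If $p\le1/(2\overline\lambda)$, then (22) has the form (7), with $\delta\le1$ and $\varphi(\delta)\le\overline\lambda^{1/4}\varphi(p)$. Let $\eta^\infty$ be an omega-limit point, with marginal $\nu^\infty$. Part (ii) gives $\nu^\infty\in\mathcal E^*_\Pi$. Proposition 7 and continuity of $\nu\mapsto\bar\eta^\nu$ give $\|\eta^\infty-\bar\eta^{\nu^\infty}\|\le C\varphi(p)$, which proves (15). Since $m\underline\lambda\le\dot\theta\le m\overline\lambda$, event time is an increasing bijection of $[0,\infty)$ and leaves omega-limit sets unchanged.

(iv) By (15), every cluster point lies in the compact set $\mathcal E^*_{\mathcal S\times\Pi}$. Proposition 5(iii) gives the MFG equilibrium. The maps $\eta\mapsto\lambda(\mu(\eta))$ and $\eta\mapsto r\cdot x(\mu(\eta))/m$ are Lipschitz. By Proposition 5(ii), they equal $1/\tau^*$ and $g^*$ on $\mathcal E^*_{\mathcal S\times\Pi}$. The two limits therefore follow from (15). □
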